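# NOISY PRECONDITIONED GRADIENT DESCENT DOES NOT FORGET ITS PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the long run, the distance between two runs of preconditioned gradient descent on neighboring datasets does not depend on the preconditioner $P$. We ask whether the same holds for the information that an iterate reveals about the replaced record, once Langevin noise is added. The Gibbs law targeted by the algorithm has a squared Gaussian privacy parameter at most $\nu_\star^2$, which does not involve $P$. Existing bounds for the iterates multiply $\nu_\star^2$ by $\operatorname{cond}(P)$. We show that, for small steps, the exact worst-case factor is $1+\frac14\log\operatorname{cond}(P)$. We then show that the dependence on $P$ outlasts the transient. For every fixed step size and sample size, the two stationary laws can be almost mutually singular, even with linear losses and a nearly isotropic regularizer. The upper bound covers projections and arbitrary norms, extends to stochastic gradients, and yields private excess-risk guarantees.

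## 1 INTRODUCTION

The effect of replacing one training example can be measured in two ways. Parameter stability measures the distance between two coupled outputs, and controls generalization (Bousquet & Elisseeff, 2002; Hardt et al., 2016). Distributional stability measures how well a test can tell the two outputs apart, and is the notion behind differential privacy.

Anonymous (2026) studies the first notion for gradient descent with a fixed preconditioner $P$. For $n$ records, $G$-Lipschitz losses and $\mu$-strongly convex objectives, that work separates a $P$-dependent transient from a limiting displacement of at most $2G/(\mu n)$. The explanation is that $P$ changes the path but not the minimizer.

The second notion requires noise. Adding Gaussian noise with covariance proportional to $P$ preserves the same structure: the algorithm targets the Gibbs law $\propto e^{-\beta F}$, whatever $P$ is. The squared Gaussian privacy parameter of this law is at most $\nu_\star^2=4\beta G^2/(\mu n^2)$ (Gopi et al., 2022; 2023). One might therefore expect the preconditioner to be forgotten here too. However, the sharpest available analysis of the iterates (Bok et al., 2024) gives, after a change of variables, a bound of order $\chi(P)^2\nu_\star^2$, where $\chi(P)^2=\operatorname{cond}(P)$.

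*How much can a preconditioner make an iterate reveal, and does this effect disappear in the long run?* Our contributions are as follows.

- We replace the factor $\chi(P)^2$ by $1+\frac12\log\chi(P)$ at every iteration, up to a step-size correction between 1 and 2 (Theorem 3.4). For every $P$ in dimension at least three, this is the exact small-step worst case, including both constants (Theorem 3.5).
- We show that the preconditioner is not forgotten. With the step size and all problem constants fixed, the factor for the *stationary* laws can exceed $(\log\chi(P))^\alpha$ for some $\alpha>0$ (Theorem 4.4). Their total variation distance can thus approach one, while their Wasserstein distance remains $O(G/(\mu n))$. We do not determine the best exponent $\alpha\le1$.
- We deduce that noisy projected gradient descent with Gaussian noise attains the private excess risk of the Gibbs mechanism in any norm, up to a factor $O(\log d)$ on the privacy term (Theorem 5.1).

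Section 2 describes the algorithm. Sections 3 and 4 treat finite times and stationarity, and Section 5 gives the statistical consequences. Section 6 discusses earlier work. All proofs are in the appendices.

## 2 Noisy Preconditioned (Stochastic) Gradient Descent

Let $S=(z_1,\dots,z_n)$ and $\widetilde S$ differ only at index $j$. Write $f_i=f(\cdot,z_i)$ and $F=\frac1n\sum_if_i$, and define $\widetilde f_i,\widetilde F$ likewise. The feasible set $K\subseteq\mathbb R^d$ is closed and convex, possibly all of $\mathbb R^d$. The matrix $P\succ0$ and the initial point $x_0\in K$ do not depend on the data.

**Noisy updates.** For an inverse temperature $\beta>0$ and independent $\xi_t\sim\mathcal N(0,I)$, consider

$$x_{t+1}=\Pi_K^{P^{-1}}\big(x_t-\gamma Pg_t+\sigma P^{1/2}\xi_t\big),\qquad \sigma^2=2\gamma/\beta. \tag{2.1}$$

The projection is taken in the norm $\|v\|_{P^{-1}}=(v^\top P^{-1}v)^{1/2}$, in which it is nonexpansive. *Noisy PGD* uses $g_t=\nabla F(x_t)$. *Noisy PSGD* uses $g_t=\nabla f_{I_t}(x_t)$ with independent uniform indices, and is the fixed-preconditioner form of the method of Li et al. (2016). The run on $\widetilde S$ is denoted by $\widetilde x_t$.

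**Distributional stability.** Let $\Phi$ be the standard normal distribution function. For two laws, let $\nu(\pi,\widetilde\pi)$ be the least $\nu\ge0$ such that

$$\pi(E)\le\Phi\big(\Phi^{-1}(\widetilde\pi(E))+\nu\big) \tag{2.2}$$

for every event $E$, and also with the two laws exchanged. This is the parameter of Gaussian differential privacy (Dong et al., 2022). We use four properties.

- **(F1)** Applying a common map to both laws does not increase $\nu$. Mixing pairs that satisfy a common bound, with common weights, preserves that bound.
- **(F2)** $\nu(\mathcal N(a,s^2),\mathcal N(b,s^2))=|a-b|/s$.
- **(F3)** If $\xi'_k=\xi_k+a_k(\xi'_0,\dots,\xi'_{k-1})$ and each shift has Euclidean norm at most a constant $\alpha_k$, then the laws of $(\xi'_k)_{k<t}$ and $(\xi_k)_{k<t}$ satisfy $\nu^2\le\sum_k\alpha_k^2$.
- **(F4)** $\nu$ is lower semicontinuous under weak convergence.

Post-processing, (F2) and the composition rule (F3) are from Dong et al. (2022). The right side of (2.2) is concave in $\widetilde\pi(E)$. This gives the mixing rule and extends (2.2) to $[0,1]$-valued tests. Property (F4) follows because continuous tests are dense in $L^1(\pi+\widetilde\pi)$ among such tests.

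**Role of the preconditioner.** The regularity of the losses is measured in an arbitrary norm $\|\cdot\|$, with dual $\|\cdot\|_*$. Let $p_-$ and $p_+$ be the minimum and maximum of $\|v\|^2/\|v\|_{P^{-1}}^2$, and set

$$\chi(P)=\sqrt{p_+/p_-},\qquad \Lambda(P)=1+\tfrac12\log\chi(P).$$

For the Euclidean norm, $p_-$ and $p_+$ are the extreme eigenvalues of $P$.

**Notations.** We write $|\cdot|$ for the Euclidean norm and its operator norm, and

$$\varepsilon=2G/n,\qquad \nu_\star^2=\beta\varepsilon^2/\mu,\qquad \nu_t=\nu\big(\mathrm{Law}(x_t),\mathrm{Law}(\widetilde x_t)\big).$$

## 3 Finite-Time Stability

**A 3.1 (Curvature).** Each $f(\cdot,z)$ is $C^2$, and $\mu\|v\|^2\le v^\top\nabla^2f(x,z)v\le L_P\|v\|^2_{P^{-1}}$ for all $x\in K$ and $v\in\mathbb R^d$.

**A 3.2 (Sensitivity).** $\|\nabla f(x,z)-\nabla f(x,z')\|_*\le2G$ for all $x\in K$ and all $z,z'$.

We take $0<\gamma\le1/L_P$ and write $\mu_\gamma=\mu(1-\gamma L_P/2)$. Both the regularized and the constrained settings of Anonymous (2026) satisfy these assumptions, with the Euclidean norm and $L_P=L\lambda_{\max}(P)$.

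Our lower bounds hold in the first of these settings. A *regularized problem with constants $(\mu,L,L_H,G)$* has $K=\mathbb R^d$, the Euclidean norm, and $f(x,z)=\ell(x,z)+r(x)$. Here $\ell(\cdot,z)$ is convex and $G$-Lipschitz, and $r$ is $\mu$-strongly convex. Their smoothness constants sum to at most $L$, and $\nabla^2f(\cdot,z)$ is $L_H$-Lipschitz.

### 3.1 Noisy PGD: the exact worst case

A direct contraction argument pairs the slowest contraction rate, $\mu p_-$, with the strongest perturbation, $\varepsilon\sqrt{p_+}$. The next estimate shows that a single value of $p$ governs both.

**Proposition 3.3 (One-step estimate).** *Let $h$ satisfy A 3.1, let $\|\delta\|_*\le\varepsilon$, and let $x,y\in K$ satisfy $\|x-y\|_{P^{-1}}\le R$. Then*

$$\big\|x-y-\gamma P(\nabla h(x)-\nabla h(y)+\delta)\big\|_{P^{-1}}\le R+\gamma\phi(R),$$

*where*

$$\phi(R)=\max_{p\in[p_-,p_+]}\big(\varepsilon\sqrt p-\mu_\gamma pR\big).$$

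See Appendix A.1. We bound $\nu_t^2$ by $2\beta$ times the area under the positive part of $\phi$. On a range of radii of ratio $\chi(P)$, this function equals $\varepsilon^2/(4\mu_\gamma R)$, which produces a logarithm.

**Theorem 3.4 (Stability at all times).** *Under A 3.1 and A 3.2, noisy PGD satisfies, for every $t\ge0$,*

$$\nu_t^2\le\frac{\nu_\star^2}{1-\gamma L_P/2}\Big(1+\tfrac12\log\min\big\{\chi(P),\sqrt{1+2\gamma\mu p_+t}\big\}\Big). \tag{3.1}$$

The proof is in Appendix A.2. For $\operatorname{cond}(P)=10^8$, the factor $10^8$ becomes $\Lambda(P)<5.7$, before the step-size correction. The factor $\Lambda(P)$ cannot be improved.

**Theorem 3.5 (Matching lower bound).** *Fix $d\ge3$, any $P\succ0$, any $\mu,L_H,G,\beta>0$, $n\ge1$ and $\eta>0$. There exist $L$ and $\gamma_0>0$ with the following property. For every $\gamma\le\gamma_0$, some regularized problem with constants $(\mu,L,L_H,G)$, some initial point and some time $t$ satisfy*

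$$\nu_t^2\ge(\Lambda(P)-\eta)\,\nu_\star^2 .$$

The proof is in Appendix B. Together, the two theorems show that the worst-case value of $\sup_t\nu_t^2/\nu_\star^2$ tends to exactly $\Lambda(P)$ as $\gamma\to0$ and then $L\to\infty$. In the extremal problem, the direction of low curvature turns from the slowest eigenvector of $P$ to the fastest as the observation time approaches.

### 3.2 Noisy PSGD: absorbing the sampling noise

A small share of the injected noise suffices to hide whether the replaced record was sampled.

**Theorem 3.6 (Stochastic gradients).** *Assume A 3.1 and A 3.2, with $n\ge2$ and $t\ge1$. For $\theta,\eta\in(0,1)$, set*

$$b=G\sqrt{2\gamma\beta p_+/\theta},\qquad \omega=b\big(b+\sqrt{2\log(2t/\eta)}\big).$$

*The laws of the noisy PSGD iterates $x_t,\widetilde x_t$ are each within total variation $\eta$ of laws $\pi',\widetilde\pi'$ for which $\nu(\pi',\widetilde\pi')^2$ is at most $(2e^\omega-1)^2/(1-\theta)$ times the right side of (3.1).*

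See Appendix A.3. When $\gamma\log(2t/\eta)\to0$, the extra factor tends to one for a suitable $\theta$.

## 4 Long-Term Stability

Under shared noise, noisy PGD contracts $\|\cdot\|_{P^{-1}}$ by the factor $1-\gamma\mu p_-$. The two runs therefore converge in $W_2$ to unique stationary laws $\pi,\widetilde\pi$, which have moments of all orders. Set $\nu_\infty=\nu(\pi,\widetilde\pi)$. By (F4), $\nu_\infty\le\liminf_t\nu_t$, so $\nu_\infty^2\le2\Lambda(P)\nu_\star^2$.

### 4.1 Distance forgets the preconditioner

**Proposition 4.1 (Long-term displacement).** *Assume A 3.1, A 3.2 and $\gamma L_P\le1/2$. Under shared noise, $\Delta_t=x_t-\widetilde x_t$ satisfies, for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\|\Delta_t\|^2\le\Big(\frac{6G}{\mu n}\Big)^2 .$$

*In particular, $W_2(\pi,\widetilde\pi)\le6G/(\mu n)$ in the norm $\|\cdot\|$.*

The proof is in Appendix C.1. Quadratic problems suggest a similar conclusion for $\nu_\infty$. With $K=\mathbb R^d$, a constant Hessian $H$ and linear losses, the stationary covariance is $\beta^{-1}(H-\frac\gamma2HPH)^{-1}\succeq(\beta H)^{-1}$. Hence $\nu_\infty\le\nu_\star$ for every $P$. We now show that this fails beyond quadratics.

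### 4.2 Information does not

At a positive step size, (2.1) is in general not reversible. As a result, fast coordinates can exert on slow ones an average force that is not a gradient. The slow coordinates then behave as if the Hessian were not symmetric.

In this subsection, fix $0<\mu<L$, $L_H,G,\beta>0$, $n\ge1$ and $0<\gamma\le1/L$. Put $a=(\mu+L)/2$.

**Proposition 4.2 (Non-symmetric effective Hessians).** *There exist $c_0\in(0,\frac{L-\mu}2]$, $\delta_0\in(0,1)$ and $C>0$, depending only on the fixed constants, with the following property. Let $H\in\mathbb R^{m\times m}$ be any matrix with $|H-aI|\le c_0$. Let $D$ be diagonal with $\delta I\preceq D\preceq I$, where $0<\delta\le\delta_0$, and let $e\in\mathbb R^m$ be a unit vector. Let $\Sigma$ solve*

$$DH\Sigma+\Sigma H^\top D=2D/\beta. \tag{4.1}$$

*For some $N$, there is a regularized problem on $\mathbb R^m\times\mathbb R^{mN}$, with constants $(\mu,L,L_H,G)$ and linear losses, such that for $P=\operatorname{diag}(\delta^2D,I)$ the first block $y$ of the stationary iterate satisfies*

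$$W_2^2\Big(\mathrm{Law}(y),\ \mathcal N\big(\pm\tfrac\varepsilon2H^{-1}e,\ \Sigma\big)\Big)\le Cm\delta .$$

*The sign is $+$ on $S$ and $-$ on $\widetilde S$.*

See Appendix C.2. For symmetric $H$, the solution of (4.1) is $(\beta H)^{-1}$, regardless of $D$. A small asymmetry, however, can accumulate over the time scales of $D$.

**Proposition 4.3 (Collapse of the covariance).** *For every $c_0>0$, there is $\alpha\in(0,1/2)$ such that the following holds for all large $m$. With $D=\operatorname{diag}(m^{-3(i-1)})_{i\le m}$, there is a matrix $H$ with $|H-aI|\le c_0$ for which (4.1) has a solution $\Sigma\succ0$ satisfying*

$$\lambda_{\min}(\Sigma)\le(a\beta)^{-1}(2/m)^{2\alpha}.$$

See Appendix C.3. Displacing the mean along the narrow direction gives the main result of this section.

**Theorem 4.4 (Unbounded long-term leakage).** *Fix any $0<\mu<L$, $L_H,G,\beta>0$, $n\ge1$ and $0<\gamma\le1/L$. There exist $\alpha>0$, a sequence of regularized problems with constants $(\mu,L,L_H,G)$ and linear losses, and diagonal preconditioners $P_m$ with $\lambda_{\max}(P_m)=1$ and $\chi(P_m)\to\infty$, such that*

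$$\nu_\infty^2\ge\nu_\star^2\,(\log\chi(P_m))^\alpha\qquad\text{and}\qquad \mathrm{TV}(\pi,\widetilde\pi)\to1 .$$

The proof is in Appendix C.4. The dimension grows along the sequence. On the same problems, the Gibbs laws satisfy $\nu\le\nu_\star$, and the algorithm with $P=I$ satisfies $\nu_t^2\le2\nu_\star^2$ at all times. The leakage therefore comes from combining preconditioning with discretization. No step size chosen from $(\mu,L,L_H,G,\beta,n)$ and $\lambda_{\max}(P)$ alone prevents it.

## 5 Generalization and Excess Risk

Let $S$ be i.i.d. Suppose that $f=\ell+r$, where $r$ is data-independent, possibly zero, and $\ell(\cdot,z)$ is $G$-Lipschitz on $K$ for $\|\cdot\|$. Assume that $\ell$ is measurable in $z$ and $\mathbb E_z|\ell(x_0,z)|<\infty$. Let $x_{\rm opt}$ minimize $\mathcal R=\mathbb E_zf(\cdot,z)$ over $K$.

**Theorem 5.1 (Private excess risk in any norm).** *Assume A 3.1. Given $\nu>0$, run noisy PGD with $\gamma=1/(2L_P)$ and $\beta=3\mu n^2\nu^2/(16G^2\Lambda(P))$. Output $x_\tau$, where $\tau$ is independent and uniform on $\{1,\dots,T\}$. This output is $\nu$-Gaussian differentially private, and*

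$$\mathbb E\mathcal R(x_\tau)-\mathcal R(x_{\rm opt})\le\frac{L_P\|x_0-x_{\rm opt}\|_{P^{-1}}^2}{T}+\frac{6G^2}{\mu n}+\frac{11\,\Lambda(P)\,dG^2}{\mu n^2\nu^2}.$$

The proof is in Appendix D. By John's theorem, every norm admits a $P$ with $\chi(P)\le\sqrt d$, so that $\Lambda(P)\le1+\frac14\log d$. For $\ell_p$ norms, $P=I$ suffices. Up to this factor, the last two terms have the order obtained by Gopi et al. (2023) through sampling from the Gibbs law. Here the iterates need not be close to that law.

## 6 Related Work

**Stability of preconditioned methods.** Our question and setting come from Anonymous (2026). Vary et al. (2026) bound the on-average stability of preconditioned SGD in weighted norms. Both works concern parameter stability without injected noise, and Theorem 4.4 does not contradict them. Koskela et al. (2026) use preconditioning to reduce the number of rounds of private gradient descent, with a privacy budget that covers all rounds.

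**Privacy of the last iterate.** Privacy amplification by iteration is due to Feldman et al. (2018). Time-uniform bounds were obtained by Chourasia et al. (2021) and Altschuler & Talwar (2022). Bok et al. (2024) give the exact value when curvature, sensitivity and noise share one Euclidean geometry. Applied to $P^{-1/2}x_t$, their theorem gives $\nu_t^2\le(1-\gamma\mu p_-/2)\chi(P)^2\nu_\star^2$. Appendix A.2 uses their shifted process, which has antecedents in Arnaudon et al. (2006). Bravo et al. (2025) extend such arguments to maps with a nonlinear modulus of continuity, where logarithmic terms also arise. Our additions are the modulus of Proposition 3.3 and the proof that the resulting constant is attained.

**Gibbs mechanisms.** Gopi et al. (2022) prove the bound $\nu_\star$ for Gibbs laws in Euclidean space, and Gopi et al. (2023) extend it to all norms. Ganesh & Talwar (2020) transfer privacy to discretized dynamics using dimension-dependent step sizes. Theorem 4.4 shows that the general-norm guarantee does not transfer at a dimension-independent step size, even up to a constant.

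**Ideas used in the lower bounds.** Prescribing Hessians along a trajectory to create instability appears in Attia & Koren (2021). The link between reversibility and symmetric response goes back to Onsager (1931). Appendix C.2 uses the standard corrector method for averaging (Pavliotis & Stuart, 2008). Proposition 4.3 relies on an inequality of Kato (1961). Its use of a small skew perturbation across separated scales is inspired by McIntosh's (1972) counterexample to the abstract square root problem.

## 7 Conclusion

A fixed preconditioner multiplies the worst-case privacy loss of noisy gradient descent by exactly $1+\frac12\log\chi(P)$ in the small-step limit. Unlike its effect on parameter stability, this effect can persist at stationarity. The worst-case stationary factor lies between a positive power of $\log\chi(P)$ and its first power. The correct exponent remains open, as does the exact finite-time constant at a fixed ratio $L/\mu$.

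## REFERENCES

J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

Anonymous. Analysis of the stability of preconditioned stochastic gradient descent. Submission to ICLR 2027, 2026.

M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130, 2006.

A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

J. Bok, W. Su, and J. Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278, 2024.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

M. Bravo, J. Flores-Mella, and C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.

R. Chourasia, J. Ye, and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.

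J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

A. Ganesh and K. Talwar. Faster differentially private samplers via Rényi divergence analysis of discretized Langevin MCMC. *NeurIPS*, 2020.

S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian. Private convex optimization in general norms. *SODA*, 2023.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

T. Kato. Fractional powers of dissipative operators. *J. Math. Soc. Japan*, 13, 1961.

A. Koskela, T. Kulkarni, and E. Raninen. Federated differentially private optimization via low-rank preconditioning. arXiv:2610.31069, 2026.

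G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 133, 2012.

C. Li, C. Chen, D. Carlson, and L. Carin. Preconditioned stochastic gradient Langevin dynamics for deep neural networks. *AAAI*, 2016.

A. McIntosh. On the comparability of $A^{1/2}$ and $A^{*1/2}$. *Proc. Amer. Math. Soc.*, 32, 1972.

L. Onsager. Reciprocal relations in irreversible processes I. *Phys. Rev.*, 37, 1931.

G. Pavliotis and A. Stuart. *Multiscale Methods: Averaging and Homogenization*. Springer, 2008.

S. Vary, T. Farghly, I. Kuzborskij, and P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.

## A PROOFS OF THE FINITE-TIME UPPER BOUNDS

### A.1 Proof of Proposition 3.3

Let $u=x-y$, $H=\int_0^1\nabla^2h(y+su)\,ds$ and $A=I-\gamma PH$. The vector to be bounded is $Au-\gamma P\delta$. The matrix $A$ is self-adjoint for $\langle\cdot,\cdot\rangle_{P^{-1}}$.

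Take $v$ with $\|v\|_{P^{-1}}=1$, and put $p=\|v\|^2\in[p_-,p_+]$. Assumption 3.1 gives $HPH\preceq L_PH$ and $\gamma\mu p\le\gamma L_P\le1$. Therefore

$$\|Av\|_{P^{-1}}^2\le1-\gamma(2-\gamma L_P)\,v^\top Hv\le1-2\gamma\mu_\gamma p\le(1-\gamma\mu_\gamma p)^2 .$$

It follows that

$$\langle v,Au-\gamma P\delta\rangle_{P^{-1}}=\langle Av,u\rangle_{P^{-1}}-\gamma v^\top\delta\le(1-\gamma\mu_\gamma p)R+\gamma\varepsilon\sqrt p .$$

Taking the supremum over $v$ proves the claim. □

### A.2 Proof of Theorem 3.4

**The area under $\phi$.** Write $\chi=\chi(P)$ and $R_\star=\varepsilon/(2\mu_\gamma\sqrt{p_+})$. Maximizing over $p$ gives $\phi(R)=\varepsilon\sqrt{p_+}\,\phi_0(R/R_\star)$, where

$$\phi_0(s)=\begin{cases}1-s/2,&0\le s\le1,\\ 1/(2s),&1\le s\le\chi,\\ 1/\chi-s/(2\chi^2),&s\ge\chi.\end{cases} \tag{A.1}$$

This function is $C^1$ and decreasing, and it vanishes at $2\chi$. Moreover,

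$$\int_0^{2\chi}\phi_0=\tfrac34+\tfrac12\log\chi+\tfrac14=\Lambda(P).$$

**Choosing radii.** Set $R_t=0$. Going backward, the intermediate value theorem gives $R_k\in[R_{k+1},2\chi R_\star)$ with $R_k-\gamma\phi(R_k)=R_{k+1}$.

Since $R\phi(R)\le\varepsilon^2/(4\mu_\gamma)$, we have $R_k^2-R_{k+1}^2\le2\gamma R_k\phi(R_k)\le\gamma\varepsilon^2/(2\mu_\gamma)$. Hence

$$R_0/R_\star\le\min\{2\chi,\sqrt{2\gamma\mu p_+t}\}. \tag{A.2}$$

**The shifted process.** Write $V_h(x)=x-\gamma P\nabla h(x)$. Set $y_0=x_0$ and

$$w_k=V_F(x_k)-V_{\widetilde F}(y_k),\qquad \lambda_k=\frac{2\gamma\phi(R_k)}{R_{k+1}+2\gamma\phi(R_k)},$$

$$y_{k+1}=\Pi_K^{P^{-1}}\big(V_{\widetilde F}(y_k)+\lambda_kw_k+\sigma P^{1/2}\xi_k\big).$$

Suppose that $\|x_k-y_k\|_{P^{-1}}\le R_k$. Proposition 3.3, with $\delta=(\nabla F-\nabla\widetilde F)(y_k)$, gives

$$\|w_k\|_{P^{-1}}\le R_k+\gamma\phi(R_k)=R_{k+1}+2\gamma\phi(R_k).$$

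Nonexpansiveness then gives $\|x_{k+1}-y_{k+1}\|_{P^{-1}}\le(1-\lambda_k)\|w_k\|_{P^{-1}}\le R_{k+1}$. By induction, $y_t=x_t$.

Thus $x_t$ is the output of the algorithm on $\widetilde S$ when it is driven by $\xi'_k=\xi_k+\lambda_kP^{-1/2}w_k/\sigma$. By induction, the earlier $\xi_i$ can be recovered from the earlier $\xi'_i$, so the shift is a function of the latter. Its norm is at most $2\gamma\phi(R_k)/\sigma$. By (F1), (F3) and the monotonicity of $\phi$,

$$\nu_t^2\le\sum_{k<t}\frac{4\gamma^2\phi(R_k)^2}{\sigma^2}=2\beta\sum_{k<t}\phi(R_k)(R_k-R_{k+1})\le2\beta\int_0^{R_0}\phi=\frac{\beta\varepsilon^2}{\mu_\gamma}\int_0^{R_0/R_\star}\phi_0 .$$

The last integral is at most $\Lambda(P)$. Since $\phi_0(s)\le1/(2s)$, (A.2) also bounds it by $\frac34+\frac12\log\sqrt{1+2\gamma\mu p_+t}$. □

### A.3 Proof of Theorem 3.6

**A Gaussian coupling.** Let $q=1/n$, and let $J\sim\mathrm{Bernoulli}(q)$ and $\xi\sim\mathcal N(0,I)$ be independent. Fix a vector $u$ with $0<s=|u|\le b$. Put $Z=u^\top\xi/s$, and define $W$ by

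$$(1-q)\Phi(W)+q\Phi(W-s)=\Phi(Z).$$

Then $W-s\le Z\le W$. With $\Theta=(W-Z)/s$, the vector $\xi+\Theta u$ has the law of $\xi+Ju$. For $u=0$, set $\Theta=q$.

The defining equation reads $\Phi(W)-\Phi(Z)=q(\Phi(W)-\Phi(W-s))$. By the mean value theorem, $\Theta\,\Phi'(w_1)=q\,\Phi'(w_2)$ for some $w_1,w_2\in[W-s,W]$. Hence

$$|\log(\Theta/q)|=|w_1^2-w_2^2|/2\le b(|Z|+b).$$

So $\Theta\in[qe^{-\omega},qe^\omega]$, except with probability at most $\eta/t$.

**Reduction to Theorem 3.4.** Generate $I_k$ by taking $j$ when $J_k=1$, and otherwise an independent index $I'_k$ uniform on the other $n-1$ indices. Split the noise as $\sqrt\theta\,\xi^{(1)}_k+\sqrt{1-\theta}\,\xi^{(2)}_k$. Before projection, the update is

$$x_k-\gamma P\nabla f_{I'_k}(x_k)+\sigma\sqrt\theta P^{1/2}\big(\xi^{(1)}_k+J_ku_k\big)+\sigma\sqrt{1-\theta}P^{1/2}\xi^{(2)}_k,$$

where $u_k=\gamma P^{1/2}(\nabla f_{I'_k}-\nabla f_j)(x_k)/(\sigma\sqrt\theta)$. Since $|P^{1/2}\delta|\le\sqrt{p_+}\|\delta\|_*$ for every $\delta$, we have $|u_k|\le b$.

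Replace $J_k$ by $\Theta_k$, which preserves the law of the run. Then clip $\Theta_k$ to $[qe^{-\omega},qe^\omega]$, which changes this law by at most $\eta$ in total variation. Do the same on $\widetilde S$.

Each modified step on $S$ is a gradient step on $h_k=(1-q)f_{I'_k}+qf_j$, with a gradient error of dual norm at most $\varepsilon(e^\omega-1)$. The same holds on $\widetilde S$ with $\widetilde h_k$, and $\|\nabla h_k-\nabla\widetilde h_k\|_*\le\varepsilon$.

Condition on all $(I'_k,\xi^{(1)}_k)$, shared by both runs. The common translations cancel in $w_k$. Appendix A.2 therefore applies with $\varepsilon(2e^\omega-1)$ in place of $\varepsilon$ and $\beta/(1-\theta)$ in place of $\beta$. Property (F1) removes the conditioning. □

## B PROOF OF THEOREM 3.5

The algorithm depends on $(\gamma,P)$ only through $\gamma P$, so we may assume $p_+=1$. Let $y\in\mathbb R^2$ be the coordinates along orthogonal eigenvectors for $p_+$ and $p_-$. Let $c$ be the coordinate along a third eigenvector, with eigenvalue $p_3$. Any other coordinates carry only a ridge term. In Steps 1 and 2, $P$ denotes the block acting on $y$. Fix $\mu'>\mu$ and $0<G'<G$.

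**Step 1: an extremal curve.** Let $p(s)=-2\phi_0'(s)$, which equals $1$, $s^{-2}$ and $\chi^{-2}$ on the three pieces of (A.1). Solve $\dot s=2\mu'\phi_0(s)$ with $s(0)=0$, so that $s(\tau)$ increases to $2\chi$. Choose a continuous angle $\vartheta(\tau)$ with $\cos^2\vartheta+\chi^{-2}\sin^2\vartheta=p(s(\tau))$, and set

$$v(\tau)=\phi_0(s(\tau))\,P^{1/2}(\cos\vartheta,\sin\vartheta)^\top .$$

Then $\|v\|_{P^{-1}}=\phi_0(s)$ and $|v|=\sqrt{p(s)}\,\phi_0(s)$. Consequently $-\frac12\frac{d}{d\tau}\|v\|^2_{P^{-1}}=\mu'|v|^2$, and

$$\int_0^\infty\|v\|_{P^{-1}}^2=\frac1{2\mu'}\int_0^{2\chi}\phi_0=\frac{\Lambda(P)}{2\mu'},\qquad \int_0^\infty|v|=\frac1{2\mu'}\int_0^{2\chi}\sqrt p=\frac{\Lambda(P)}{\mu'} .$$

Restrict to a long interval $[0,\bar\tau]$, and replace $\vartheta$ by a uniformly close smooth function. This leaves $\|v\|_{P^{-1}}$ unchanged. We obtain a nonvanishing $C^1$ curve with

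$$-v^\top P^{-1}\dot v>\mu|v|^2\quad\text{on }[0,\bar\tau], \tag{B.1}$$

for which $\mathcal Q=(\int_0^{\bar\tau}|v|)^2/\int_0^{\bar\tau}\|v\|_{P^{-1}}^2$ is as close to $2\Lambda(P)/\mu'$ as desired.

**Step 2: a time-varying linear model.** Let $t=\lfloor\bar\tau/\gamma\rfloor$ and $v_k=v((t-k)\gamma)$. For $k<t$, set

$$w_k=\frac{P^{-1}(v_{k+1}-v_k)}\gamma-\mu v_{k+1},\qquad B_k=\frac{w_kw_k^\top}{w_k^\top v_{k+1}},\qquad d_k=G'\frac{v_{k+1}}{|v_{k+1}|}.$$

By (B.1) and the uniform continuity of $\dot v$, for small $\gamma$ the vectors $w_k$ are bounded and $w_k^\top v_{k+1}$ is bounded below by a positive constant. Thus $0\preceq B_k\preceq\bar LI$, with $\bar L$ independent of $\gamma$. Set $L=\mu+2\bar L+1$ and require $\gamma\le1/L$.

The matrix $A_k=I-\gamma P(\mu I+B_k)$ satisfies $A_kv_{k+1}=v_k$. Consider

$$y_{k+1}=A_ky_k\mp\tfrac\gamma nPd_k+\sigma P^{1/2}\xi_k,\qquad y_0=0. \tag{B.2}$$

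Since $A_k$ is self-adjoint for $\langle\cdot,\cdot\rangle_{P^{-1}}$,

$$\langle v_t,y_t\rangle_{P^{-1}}=\mp\frac{\gamma G'}n\sum_{k=1}^t|v_k|+\sigma\sum_{k=1}^tv_k^\top P^{-1/2}\xi_{k-1}.$$

By (F2), the value of $\nu^2$ between the two laws of this statistic tends to $2\beta G'^2\mathcal Q/n^2$ as $\gamma\to0$. This limit can be made arbitrarily close to $\Lambda(P)\nu_\star^2$.

**Step 3: realizing the model with fixed losses.** Fix $\gamma$, and let $M\to\infty$. The coordinate $c$ will serve as a clock. Put

$$\bar c_k=M(1-\gamma\mu p_3)^k,\qquad a_k(c)=M^{-5/4}\big(\bar c_kc-\bar c_k^2/2\big),\qquad C_k=B_k\big(I-B_k/(2\bar L)\big)^{-1}.$$

Define the convex functions

$$\ell^0_\pm(y,c)=\max_{k<t}\big[\pm d_k^\top y+a_k(c)\big],\qquad r^0(y,c)=\max_{k<t}\big[\tfrac12y^\top C_ky+a_k(c)\big].$$

Let $r^1(x)=\min_{x'}\{r^0(x')+\bar L|x-x'|^2\}$, which is convex and $2\bar L$-smooth. Let $\rho_M$ be a fixed smooth symmetric density on the unit ball of $\mathbb R^3$, rescaled to radius $M^{1/4}$. Set

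$$\ell(\cdot,\pm1)=\rho_M*\ell^0_\pm,\qquad \ell(\cdot,0)=0,\qquad r=\tfrac\mu2|\cdot|^2+\rho_M*r^1 .$$

Take $z_j=1$, $\widetilde z_j=-1$, all other records equal to $0$, and initial point $(y,c)=(0,M)$.

Each $a_k$ has slope at most $M^{-1/4}$, so the losses are $G$-Lipschitz for large $M$. Their Hessians, and the third derivatives of $\ell$ and $r$, are $O(M^{-1/4})$. The problem therefore has constants $(\mu,L,L_H,G)$ for large $M$.

Let $U_k(\lambda)$ be the ball of radius $\lambda M^{1/4}$ around $(0,\bar c_k)$. For large $M$, three facts hold.

1. On $U_k(3)$, both maxima are attained at $k$. Indeed, $a_k-a_i$ is at least of order $M^{3/4}$ for $i\ne k$, while the terms in $y$ are $O(M^{1/2})$.
2. On $U_k(2)$, the proximal point of the $k$th piece of $r^0$ lies in $U_k(3)$. Hence $r^1$ equals the envelope of that piece, which is $\frac12y^\top B_ky+a_k(c)$ plus a constant.
3. On $U_k(1)$, convolution with $\rho_M$ only adds constants.

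As long as the $k$th iterate lies in $U_k(1)$, its $y$-block therefore follows (B.2). Meanwhile, $c_k-\bar c_k$ follows a Gaussian autoregression started at zero, with forcing $O(M^{-1/4})$. Since $t$ is fixed, the iterates remain in these balls with probability tending to one. The law of $y_t$ thus converges to that given by (B.2). Properties (F1) and (F4) conclude the proof. □

## C PROOFS FOR THE STATIONARY LAWS

### C.1 Proof of Proposition 4.1

Let $H_k$ be the secant Hessian of $F$ between $\widetilde x_k$ and $x_k$, and let $\delta_k=(\nabla F-\nabla\widetilde F)(\widetilde x_k)$. Use nonexpansiveness, $H_kPH_k\preceq L_PH_k$, $\delta_k^\top P\delta_k\le p_+\varepsilon^2$ and $\gamma\mu p_+\le1/2$. This gives

$$\begin{aligned}\|\Delta_{k+1}\|_{P^{-1}}^2-\|\Delta_k\|_{P^{-1}}^2&\le-2\gamma(1-\gamma L_P)\Delta_k^\top H_k\Delta_k+2\gamma\varepsilon\|\Delta_k\|+2\gamma^2p_+\varepsilon^2\\&\le-\tfrac{\gamma\mu}2\|\Delta_k\|^2+3\gamma\varepsilon^2/\mu .\end{aligned}$$

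The first line at $k=0$ gives $\|\Delta_1\|^2_{P^{-1}}\le\gamma\varepsilon^2/\mu$. Summing over $1\le k\le T$ yields

$$\sum_{k=1}^T\|\Delta_k\|^2\le(6T+2)\varepsilon^2/\mu^2\le9T\varepsilon^2/\mu^2.$$

The bound on $W_2$ follows by letting $T\to\infty$. □

### C.2 Proof of Proposition 4.2

Throughout, $C$ denotes constants that depend only on $(\mu,L,L_H,G,\beta,n,\gamma)$.

**Step 1: an irreversible scalar chain.** Let $u(\zeta)=a\zeta^2/2+\kappa\cos\zeta$, with $\kappa=\min\{(L-\mu)/4,L_H/2\}$. Put $T(\zeta)=\zeta-\gamma u'(\zeta)$, so that $0\le T'\le1-\gamma\mu$. The chain $\zeta^+=T(\zeta)+\sigma\xi$ has a transition operator $Q$, a transition density $Q(x,x')$, and a stationary law $\pi_0$ with positive continuous density.

If the chain were reversible, we would have $Q(0,x)Q(x,x')Q(x',0)=Q(0,x')Q(x',x)Q(x,0)$ for all $x,x'$. Since $T(0)=0$, this reduces to $x'T(x)=xT(x')$. That would make $T$ linear, which it is not. Hence there exist $g_1,g_2\in C_c^\infty(\mathbb R)$ with

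$$\pi_0(g_2\,Qg_1)\ne\pi_0(g_1\,Qg_2).$$

For $q\in\{1,2\}$, let $\psi_q$ be the antiderivative of $g_q$ with $\pi_0(\psi_q)=0$, and let $b_q=\psi_q-Q\psi_q$. These functions are bounded, have bounded derivatives of all orders, and are centered under $\pi_0$. Define

$$\Gamma_{qq'}=\gamma\,\pi_0\big(b_{q'}'\,Qg_q\big).$$

Since $b_q'=g_q-T'Qg_q$,

$$\Gamma_{12}-\Gamma_{21}=\gamma\big[\pi_0(g_2\,Qg_1)-\pi_0(g_1\,Qg_2)\big]\ne0 .$$

Set $c_0=|\Gamma_{12}-\Gamma_{21}|$. It remains positive if $g_1,g_2$ are multiplied by a small factor $\lambda>0$, which we fix in the next step.

**Step 2: the objective.** Let $J_1=I$ and $J_2=(H-aI)/(\Gamma_{21}-\Gamma_{12})$, so that $|J_q|\le1$. Define

$$\boldsymbol\Gamma=\sum_{q,q'}\Gamma_{qq'}J_q^\top J_{q'},\qquad W=(a+\Gamma_{11})I+\Gamma_{21}(J_2+J_2^\top)+\Gamma_{22}J_2^\top J_2 .$$

Then $W$ is symmetric and $W-\boldsymbol\Gamma=H$. For $y\in\mathbb R^m$ and $\zeta=(\zeta_{il})_{i\le m,\,l\le N}$, set

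$$r(y,\zeta)=\tfrac12y^\top Wy+\sum_{i,l}u(\zeta_{il})+\sum_{q=1}^2\sum_{i,l}b_q(\zeta_{il})\sin\frac{(J_qy)_i}{\sqrt N}.$$

Take $\ell(x,z)=-zG\,e^\top y$, with $z_j=1$, $\widetilde z_j=-1$ and all other records equal to $0$.

The linear map $(y,\zeta)\mapsto(\zeta_{il},(J_qy)_i/\sqrt N)_{i,l}$ has norm at most one. Each coupling term is a separable sum composed with such a map. Its second and third derivatives therefore have operator norm $O(\lambda)$, uniformly in $m$, $N$ and $J_2$. Also, $|W-aI|$ and $c_0$ are $O(\lambda^2)$. Fix $\lambda$ so small that $\mu I\preceq\nabla^2r\preceq LI$, that $\nabla^2r$ is $L_H$-Lipschitz, and that $c_0\le(L-\mu)/2$.

We treat the dataset $S$. For $\widetilde S$, replace $e$ by $-e$.

**Step 3: moment bounds.** Let $(y_k,\zeta_k)_{k\in\mathbb Z}$ be the stationary run. Let $\bar\zeta_k$ consist of $mN$ independent stationary copies of the scalar chain, driven by the same noise as $\zeta_k$. Define vectors of $\mathbb R^m$ by

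$$\Psi(\zeta)=\sum_qJ_q^\top\Big(\tfrac1{\sqrt N}\sum_l\psi_q(\zeta_{il})\Big)_{i\le m},\qquad B(\zeta)=\sum_qJ_q^\top\Big(\tfrac1{\sqrt N}\sum_lb_q(\zeta_{il})\Big)_{i\le m},$$

and write $\Psi_k=\Psi(\zeta_k)$.

The sequence $(0,\bar\zeta_k)$ satisfies recursion (2.1), except for an error in the $y$-block. This error is a fixed linear function of $B(\bar\zeta_k)-\varepsilon e/2$ and of an $m$-dimensional Gaussian. It is bounded in $L^4$ uniformly in $N$, because $B(\bar\zeta_k)$ consists of normalized sums of independent, bounded, centered variables. The contraction factor $1-\gamma\mu\lambda_{\min}(P)$ does not depend on $N$ either. Hence, for fixed $m,D,\delta$,

$$|y_k|\ \text{ and }\ |\zeta_k-\bar\zeta_k|\ \text{ are bounded in }L^4,\text{ uniformly in }N. \tag{C.1}$$

We also need a bound that is uniform in $m$ and $\delta$. The $\zeta$-updates give $|\zeta_{k+1}-\bar\zeta_{k+1}|\le(1-\gamma\mu)|\zeta_k-\bar\zeta_k|+C|y_k|$. Moreover, $\Psi$ is $C$-Lipschitz and $\mathbb E|\Psi(\bar\zeta_k)|^2\le Cm$. By stationarity,

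$$\|\Psi_k\|_{L^2}\le C\big(\sqrt m+\|y_k\|_{L^2}\big). \tag{C.2}$$

**Step 4: the average force.** Write $o_N$ for stationary terms whose $L^2$ norm tends to zero as $N\to\infty$, with everything else fixed. Let $\mathcal F_k$ be the past at time $k$. Dropping the time index, Taylor's formula gives

$$\mathbb E[\psi_q(\zeta^+_{il})\mid\mathcal F_k]=Q\psi_q(\zeta_{il})-\frac\gamma{\sqrt N}\sum_{q'}\big(b'_{q'}Qg_q\big)(\zeta_{il})\,(J_{q'}y)_i+O(|y|^2/N).$$

The average $\frac\gamma N\sum_l(b'_{q'}Qg_q)(\zeta_{il})$ tends to $\Gamma_{qq'}$ in $L^4$. Indeed, this holds for $\bar\zeta$ by independence, and replacing $\bar\zeta$ by $\zeta$ changes it by at most $C|\zeta-\bar\zeta|/\sqrt N$. Summing over $l$, and using $Q\psi_q-\psi_q=-b_q$ together with (C.1), we obtain

$$\Psi_{k+1}-\Psi_k=-B(\zeta_k)-\boldsymbol\Gamma y_k+M_k+o_N .$$

Here $M_k=\Psi_{k+1}-\mathbb E[\Psi_{k+1}\mid\mathcal F_k]$ is a martingale difference. Conditional independence of the coordinates gives $\mathbb E|M_k|^2\le Cm$.

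Since $|1-\cos w|\le w^2/2$ and the $b_q$ are bounded,

$$\nabla_yF=Wy+B(\zeta)-\tfrac\varepsilon2e+O(|y|^2/\sqrt N).$$

Eliminating $B(\zeta_k)$ between the last two displays gives

$$\nabla_yF(y_k,\zeta_k)=Hy_k-\tfrac\varepsilon2e-(\Psi_{k+1}-\Psi_k)+M_k+o_N . \tag{C.3}$$

**Step 5: comparison with a Gaussian chain.** Put $h=\gamma\delta^2$, $A=I-hDH$, and

$$Y_k=y_k-\tfrac\varepsilon2H^{-1}e,\qquad \widehat Y_k=Y_k-hD\Psi_k .$$

Let $\xi_k$ now denote the $y$-block of the noise. Equation (C.3) yields

$$\widehat Y_{k+1}=A\widehat Y_k+(2hD/\beta)^{1/2}\xi_k-h^2DHD\Psi_k-hD(M_k+o_N). \tag{C.4}$$

We have $v^\top Hv\ge\mu|v|^2$ and $|H|\le L$. For $h\le\mu/L^2$, it follows that

$$\|Av\|^2_{D^{-1}}\le\|v\|_{D^{-1}}^2-h\mu|v|^2\le(1-h\mu\delta)\|v\|_{D^{-1}}^2.$$

Since $D\preceq I$, this gives $|A^kD|^2\le(1-h\mu\delta)^k$. Therefore

$$\sum_{k\ge0}|A^kD|\le\frac2{h\mu\delta},\qquad\sum_{k\ge0}|A^kD|^2\le\frac1{h\mu\delta}. \tag{C.5}$$

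Let $X_k$ be the stationary solution of $X_{k+1}=AX_k+(2hD/\beta)^{1/2}\xi_k$, with covariance $\Sigma_h$. The matrix $-DH$ is stable, so (4.1) has a unique solution, which is positive definite. Multiplying (4.1) by $D^{-1}$ and taking traces gives $\operatorname{tr}(H\Sigma)=m/\beta$. Hence $\operatorname{tr}\Sigma\le m/(\beta\mu)$. Subtracting the two covariance equations gives

$$\Sigma_h-\Sigma=h^2\sum_{k\ge0}A^kDH\,\Sigma\,(A^kDH)^\top\succeq0 .$$

By (C.5), its trace is at most $Cmh/\delta\le Cm\delta$. Thus $W_2^2(\mathrm{Law}(X_k),\mathcal N(0,\Sigma))\le Cm\delta$ and $\mathbb E|X_k|^2\le Cm$.

Now subtract the recursion for $X_k$ from (C.4) and unroll it. Use the orthogonality of the $M_k$, the triangle inequality for the other terms, and (C.5). This gives

$$\|Y_k-X_k\|_{L^2}\le C\delta\,\|\Psi_k\|_{L^2}+C\sqrt{m\delta}+o(1)\qquad(N\to\infty).$$

By (C.2), $\|\Psi_k\|_{L^2}\le C(\sqrt m+\|Y_k-X_k\|_{L^2})$. For $\delta\le\delta_0$ small enough, the last term can be absorbed into the left side. Taking $N$ large gives $\mathbb E|Y_k-X_k|^2\le Cm\delta$, which proves the claim. □

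### C.3 Proof of Proposition 4.3

We use the matrix case of Kato (1961, Theorem 1.1). If $\operatorname{Re}\langle Bv,v\rangle\ge0$ for all $v\in\mathbb C^m$ and $0\le\alpha<1/2$, then

$$|(B^\alpha-B^{*\alpha})v|\le\tan(\pi\alpha/2)\,|(B^\alpha+B^{*\alpha})v|\quad\text{for all }v. \tag{C.6}$$

Let $Z$ be the $m\times m$ matrix with ones on the subdiagonal, and let $B=I-Z$. Since $|Z|\le1$, (C.6) applies. The powers of $B$ are given by finite binomial series. Put

$$U=(B^\top)^{-\alpha},\qquad \Omega=U^\top U,\qquad H_0=B^\alpha U=B^{2\alpha}\Omega .$$

Write $s=\tan(\pi\alpha/2)$. Taking $v=Uw$ in (C.6) gives $|(H_0-I)w|\le s|(H_0+I)w|$, and hence $|H_0-I|\le2s/(1-s)$. Fix $\alpha>0$ so that this is at most $c_0/(2a)$.

**Size of $\Omega$.** The coefficients of $(1-z)^{-\alpha}$ lie in $[0,1]$, so $|U|\le m$. On the other hand, $\mathbf 1^\top U\mathbf 1$ is the coefficient of $z^{m-1}$ in $(1-z)^{-\alpha-2}$. Therefore

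$$|U|\ge\frac{\mathbf 1^\top U\mathbf 1}m=\prod_{i=2}^m\Big(1+\frac\alpha i\Big)\ge\prod_{i=2}^m\Big(1+\frac1i\Big)^\alpha\ge(m/2)^\alpha .$$

Thus $(m/2)^{2\alpha}\le|\Omega|\le m^2$.

**Solving (4.1).** Let $X_0=B^{2\alpha}-I$, $X=X_0-D^{-1}X_0^\top D$ and $H=a(I+X)\Omega$. The matrix $DX$ is antisymmetric, so $\Sigma=(a\beta\Omega)^{-1}$ solves (4.1) exactly. Its least eigenvalue is $1/(a\beta|\Omega|)$, as required.

Finally, $D^{-1}Z^\top D=m^{-3}Z^\top$. The nonconstant coefficients of $(1-z)^{2\alpha}$ are negative and sum to $-1$, so $|D^{-1}X_0^\top D|\le m^{-3}$. Hence

$$|H-aI|\le a|H_0-I|+am^{-3}|\Omega|\le c_0/2+a/m,$$

which is at most $c_0$ for large $m$. □

### C.4 Proof of Theorem 4.4

Take $c_0$ from Proposition 4.2, and $\alpha,D,H,\Sigma$ from Proposition 4.3. Let $v$ be a unit eigenvector of $\Sigma$ for its least eigenvalue. Apply Proposition 4.2 with $e=Hv/|Hv|$ and $\delta=m^{-3m}$. The resulting preconditioner satisfies $3m\log m\le\log\chi(P_m)\le5m\log m$.

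Under the two approximating Gaussians, $v^\top y$ has mean $\pm\varepsilon/(2|Hv|)$, of absolute value at least $\varepsilon/(2L)$. Its variance is at most $Cm^{-2\alpha}$. Let $E=\{v^\top y>0\}$. Apply the Gaussian tail bound, and Markov's inequality for the coupling error, each at level $\varepsilon/(4L)$. For a constant $c>0$ and all large $m$,

$$\max\{1-\pi(E),\ \widetilde\pi(E)\}\le e^{-cm^{2\alpha}}+Cm\delta\le2e^{-cm^{2\alpha}}.$$

This proves that the total variation distance tends to one. By (2.2), it also gives

$$\nu_\infty\ge\Phi^{-1}(\pi(E))-\Phi^{-1}(\widetilde\pi(E))\ge c'm^\alpha$$

for a constant $c'>0$. Since $(\log\chi(P_m))^\alpha=o(m^{2\alpha})$, the stated bound holds for all large $m$. □

## D PROOF OF THEOREM 5.1

Theorem 3.4 gives $\nu_t^2\le\frac43\Lambda(P)\nu_\star^2=\nu^2$ for every $t$. Property (F1) extends this to the random index $\tau$.

For the optimization error, we follow the usual argument for smooth stochastic problems (Lan, 2012). In the next display, norms and inner products are those of $P^{-1}$, and $w_k=\sigma P^{1/2}\xi_k$. Convexity, smoothness and the optimality condition of the projection give

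$$\begin{aligned}2\gamma\big(F(x_{k+1})-F(x_{\rm opt})\big)\le{}&\|x_k-x_{\rm opt}\|^2-\|x_{k+1}-x_{\rm opt}\|^2-\tfrac12\|x_{k+1}-x_k\|^2\\&+2\langle w_k,x_{k+1}-x_k\rangle+2\langle w_k,x_k-x_{\rm opt}\rangle .\end{aligned}$$

The last term is centered. The two preceding terms sum to at most $2\|w_k\|_{P^{-1}}^2$, whose mean is $4\gamma d/\beta$. Summing over $k<T$ yields

$$\mathbb E[F(x_\tau)-F(x_{\rm opt})]\le\frac{L_P\|x_0-x_{\rm opt}\|^2_{P^{-1}}}T+\frac{2d}\beta .$$

Let $S^{(i)}$ replace the $i$th record by an independent copy. Exchangeability, cancellation of $r$, and Proposition 4.1 give

$$\mathbb E[\mathcal R(x_\tau)-F(x_\tau)]=\frac1n\sum_i\mathbb E\big[\ell(x_\tau(S^{(i)}),z_i)-\ell(x_\tau(S),z_i)\big]\le\frac{6G^2}{\mu n}.$$

Add the two bounds, use $\mathbb EF(x_{\rm opt})=\mathcal R(x_{\rm opt})$, and substitute the value of $\beta$. □
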